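# Sharp Weight Bounds for Energy Balancing of Arbitrary Covariate Distributions under Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy balancing weights minimize the energy distance between each reweighted treatment arm and the full sample. Nothing in this criterion penalizes large weights, and the original root-$n$ theory assumes that they do not occur. We determine how large they can be. Scale each arm's weights to sum to $n$, and let tied units share weight equally. If treatments are assigned independently with probabilities in $[\eta,1-\eta]$, the largest weight in an arm has second moment at most $18n/\eta$, for every set of covariate values in every dimension. With integrable covariates, bounded noise variance and outcome regressions in the native space of the distance, the effect estimator therefore converges at rate $n^{-1/4}$ or faster. Both orders are sharp in every dimension $p\ge2$, even when treatment is assigned by a fair coin. For some covariate distributions and bounded discontinuous outcomes, the estimator is inconsistent.

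Inference nevertheless remains possible. Fix any covariate distribution satisfying an integrated overlap condition, and assume native-space regressions and standard noise moments. Then the standardized estimator is asymptotically normal about the average effect conditional on the sampled covariates, and the sandwich interval is asymptotically valid for that effect. No density is needed. Finally, the weight bound holds for powers $0<\alpha\le1$ of the Euclidean distance, and fails for $1<\alpha<2$ and for the Gaussian kernel.

## 1 Introduction

A weighting estimator of a treatment effect has two sources of error that the analyst can influence. Covariate imbalance left after weighting produces bias, and uneven weights produce variance. Most nonparametric balancing methods control the second source explicitly, through a penalty or a cap on the weights (Wong and Chan, 2018; Kallus, 2020; Hirshberg and Wager, 2021).

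The energy balancing weights (EBWs) of Huling and Mak (2020), henceforth HM, minimize imbalance alone. They need no tuning parameter, and HM report that they are stable in applications with dozens of discrete and continuous covariates. This stability enters HM's theory as a hypothesis: condition (A5) of their root-$n$ theorem requires all fitted weights to be $O(n^{1/3})$. Jiang and Huling (2023) likewise exclude extreme weights when analyzing the unpenalized estimator for modified treatment policies. Odaka and Sakamaki (2026) use unpenalized weights for mediation analysis and advise checking the largest weight and the effective sample size after fitting. Santra, Chen and Park (2026) give sufficient conditions for root-$n$ consistency of a wider class of distributional balancing estimators, and base inference on subsampling.

Tuning-free matching estimators are better understood. Their root-$n$ theory typically assumes a density bounded above and below on a compact convex set (Abadie and Imbens, 2006; Holzmann and Meister, 2024). Nearest-neighbor methods also have a distribution-free theory, based on Stone's (1977) bound on how often a point can be used as a neighbor. To our knowledge there is no counterpart for energy balancing, where each weight depends on the whole sample through a quadratic program. It has thus been unclear what the method guarantees for general covariates, and whether (A5) is needed.

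This paper answers these questions with three results.

1. **A dimension-free bound.** Under strict overlap, the largest weight is at most of order $\sqrt n$, so the effective sample size is at least of order $\sqrt n$. The bound holds in finite samples, conditionally on any covariate values. Under HM's smoothness and variance conditions and a first moment on the covariates, it gives the rate $n^{-1/4}$.
2. **Sharpness.** These orders are attained by randomized experiments with two bounded covariates. Hence (A5) can fail, and it cannot be removed from HM's theorem. Energy balancing is also not universally consistent for bounded outcomes.
3. **Inference without a root-$n$ rate.** For every fixed distribution satisfying an integrated overlap condition, the largest weight is $o_P(\sqrt n)$. This is just enough for a central limit theorem. For native-space regressions and noise with standard moments, it yields valid confidence intervals with no assumption on the fitted weights.

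The upper bounds rest on the fact that the energy form stays positive when weighted by the reciprocal distance to a point. This idea comes from the regularity theory of Mayboroda and Maz'ya (2009, 2014) for polyharmonic equations in arbitrary domains. It is relevant because, for odd $p$, the Euclidean distance is a multiple of the fundamental solution of $(-\Delta)^{(p+1)/2}$. We prove an elementary version with constants free of $p$. We combine it with an exchange argument of the kind used by Efron (1965) and Gärtner and Welzl (2001).

Section 2 gives the setup. Section 3 states the main results, and Section 4 treats other distances and multi-category treatments. Section 5 discusses implications and limitations. All proofs are in Appendix A.

## 2 Energy Balancing Weights

### 2.1 Setup

We observe independent copies $(X_i,A_i,Y_i)$, $i\le n$, of covariates $X\in\mathbb R^p$ with law $F$, a treatment $A\in\{0,1\}$ and an outcome $Y=Y(A)$. The potential outcomes $Y(0),Y(1)$ are independent of $A$ given $X$. Write
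$$\pi(x)=\mathbb P(A=1\mid X=x),\qquad \mu_a(x)=\mathbb E[Y(a)\mid X=x],\qquad \sigma_a^2(x)=\operatorname{Var}(Y(a)\mid X=x).$$
Let $\varepsilon_i=Y_i-\mu_{A_i}(X_i)$, and let $n_a$ be the size of arm $a$. The average treatment effect (ATE) and its version conditional on the sampled covariates are
$$\tau=\mathbb E[\mu_1(X)-\mu_0(X)],\qquad \tau_n=\frac1n\sum_i\{\mu_1(X_i)-\mu_0(X_i)\}.$$

### 2.2 Definition

For a finitely supported signed measure $\nu$, write $\nu(x)$ for its mass at $x$. If $\nu$ has total mass zero, its energy is
$$\mathcal E(\nu)=-\sum_{x,y}\|x-y\|\,\nu(x)\nu(y)=c_p\int_{\mathbb R^p}\frac{|\widehat\nu(t)|^2}{\|t\|^{p+1}}\,dt, \tag{1}$$
where $\widehat\nu$ is the Fourier transform and $c_p>0$ (Székely and Rizzo, 2013; HM, Proposition 1). Thus $\mathcal E$ is a positive definite quadratic form.

Let $\beta$ be a finitely supported signed measure with nonnegative total mass, and let $T$ be a nonempty finite set. Define $\Pi_T\beta$ as the unique minimizer of $\mathcal E(\omega-\beta)$ over nonnegative measures $\omega$ on $T$ with the same total mass as $\beta$.

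For the sample, take $\beta=\sum_i\delta_{X_i}$ and call its support points *sites*. Put
$$T_a=\{X_i:A_i=a\},\qquad \omega_a=\Pi_{T_a}\beta,\qquad \nu_a=\omega_a-\beta.$$
The EBWs $w_i$ divide $\omega_a(x)$ equally among the units of arm $a$ at $x$. The estimator is
$$\widehat\tau=\frac1n\sum_i(2A_i-1)w_iY_i .$$
This is HM's estimator, with ties resolved evenly. In their normalization the weights are $n_{A_i}w_i/n$, and the weighted energy distance is $\mathcal E(\nu_a)/n^2$. We write $W_a=\max_{i:A_i=a}w_i$, with $W_a=0$ for an empty arm.

### 2.3 Bias, variance and the size of the weights

The native space $\mathcal H$ consists of the functions $\mu$ for which
$$\Big|\sum_x\mu(x)\nu(x)\Big|\le\|\mu\|_{\mathcal H}\,\mathcal E(\nu)^{1/2}$$
holds with a finite best constant $\|\mu\|_{\mathcal H}$, for all finitely supported $\nu$ of mass zero. This is the class in HM's condition (A1). Its members satisfy $|\mu(x)-\mu(y)|^2\le2\|\mu\|_{\mathcal H}^2\|x-y\|$.

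When both arms are nonempty,
$$n(\widehat\tau-\tau)=\sum_i(2A_i-1)w_i\varepsilon_i+\sum_x\{\mu_1(x)\nu_1(x)-\mu_0(x)\nu_0(x)\}+n(\tau_n-\tau). \tag{2}$$
The objective controls the second term, and the third does not involve the weights. The first term has conditional variance $n^2s_n^2$, where
$$s_n^2=\frac1{n^2}\sum_iw_i^2\sigma^2_{A_i}(X_i),\qquad\text{and}\qquad \sum_{i:A_i=a}w_i^2\le nW_a. \tag{3}$$

## 3 The Size of Energy Balancing Weights

### 3.1 A finite-sample bound

We begin with a deterministic inequality. For $x\notin T$, let
$$t_x=(\Pi_{T\cup\{x\}}\beta)(x)$$
be the weight that $x$ would receive if it were made available.

**Lemma 3.1.** *Let $\beta$ be a nonzero, nonnegative, finitely supported measure on $\mathbb R^p$. Let $T$ be finite and nonempty, and put $\nu=\Pi_T\beta-\beta$. Then*
$$\max_z\ \nu(z)_+^2\le8\sum_{x\notin T}\beta(x)\,t_x .$$

The left side is quadratic in the weights, while the right side is linear in them. Under random assignment, the hypothetical weights $t_x$ can be exchanged for actual weights, whose sum is $n$. This gives our first main result.

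**Theorem 3.2.** *Fix any $n,p\ge1$ and any points $X_1,\dots,X_n\in\mathbb R^p$. Suppose the $A_i$ are independent and $\mathbb P(A_i=a)\ge\eta>0$ for every $i$. Then*
$$\mathbb E\,W_a^2\le\frac{18\,n}{\eta},\qquad\qquad \mathbb E\sum_{i:A_i=a}w_i^2\le\Big(\frac{18}{\eta}\Big)^{1/2}n^{3/2}.$$

The dimension may exceed $n$, and the assignment probabilities need have no regularity. Any preprocessing that uses only the covariates, such as standardization, is allowed.

**Corollary 3.3.** *Suppose $\eta\le\pi\le1-\eta$, $\mathbb E\|X\|<\infty$, $\mu_a\in\mathcal H$ and $\sigma_a^2\le\bar\sigma^2$ for $a=0,1$. Then*
$$\mathbb E\big[(\widehat\tau-\tau)^2\,\mathbf 1\{n_0n_1>0\}\big]\le2\bar\sigma^2\Big(\frac{18}{\eta n}\Big)^{1/2}+\frac{C_\eta\,(\|\mu_0\|_{\mathcal H}^2+\|\mu_1\|_{\mathcal H}^2)\,\mathbb E\|X\|}{n},$$
*where $C_\eta$ depends only on $\eta$.*

### 3.2 Sharpness

**Theorem 3.4.** *Let $p\ge2$ and $\pi\equiv1/2$. There is an absolute constant $c>0$ with the following properties.*

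*(i) There are laws $F^{(n)}$ on $[0,1]^p$ such that, for samples of size $n$ from $F^{(n)}$, with probability tending to one,*
$$W_1\ge c\sqrt n\qquad\text{and}\qquad\sum_{i:A_i=1}w_i^2\ge c\,n^{3/2}.$$

*(ii) For every positive sequence $b_n\to0$, there are a single law $F$ on $[0,1]^p$, an open set $B$ and a subsequence of sample sizes along which:*

- *$\mathbb P(W_1>b_n\sqrt n)\to1$;*
- *if $Y(0)=Y(1)$ is standard normal and independent of $X$, then $\mathbb P(|\widehat\tau-\tau|>b_nn^{-1/4})\to1$;*
- *if $Y(1)=\mathbf 1_B(X)$ and $Y(0)=0$, then $\mathbb P(\widehat\tau-\tau\ge c)\to1$.*

By part (i) and Corollary 3.3, the worst-case root mean squared error has exact order $n^{-1/4}$. The pure-noise example in part (ii) satisfies every hypothesis of HM's root-$n$ theorem except (A5). The last example shows that the continuity assumption in their consistency result cannot simply be dropped. In both examples the unweighted difference in means is root-$n$ consistent.

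The construction uses two coordinates. A nearly horizontal chain of points accumulates a vertical imbalance of order $\sqrt n$. A horizontal row of $\sqrt n$ tight pairs then responds to it. Each pair moves weight of order $\sqrt n$ onto one unit, and none shields the others.

### 3.3 Asymptotic properties

Since $\sum_iw_i^2\ge n$, a central limit theorem follows if $W_a=o_P(\sqrt n)$. Theorem 3.4(i) shows that this cannot hold uniformly in $F$. It does hold for each fixed $F$, and strict overlap can be relaxed. Let
$$\pi_*(x)=\inf_{\|y-x\|<1}\min\{\pi(y),1-\pi(y)\},$$
and consider the following conditions.

- **(B1)** $\mathbb E[(1+\|X\|)/\pi_*(X)]<\infty$.
- **(B2)** $\mu_0,\mu_1\in\mathcal H$.
- **(B3)** The functions $\sigma_a^2$ are bounded away from zero, and $\mathbb E[\varepsilon_i^4\mid X_i,A_i]$ is bounded.

Under strict overlap, (B1) asks only for a first moment. It also holds for Gaussian covariates with a linear logistic propensity score. The law $F$ may have atoms, a singular part, or components of different dimensions.

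**Theorem 3.5.** *For any fixed $p$ and any fixed law of $(X,A)$ satisfying (B1),*
$$\mathcal E(\nu_a)=o_P(n)\qquad\text{and}\qquad W_a=o_P(\sqrt n),\qquad a=0,1.$$

Let $\bar Y_a=n^{-1}\sum_{i:A_i=a}w_iY_i$. The sandwich variance estimator that treats the weights as fixed is
$$\widehat s^{\,2}=\frac1{n^2}\sum_iw_i^2(Y_i-\bar Y_{A_i})^2 .$$

**Theorem 3.6.** *For any fixed $p$ and any fixed law satisfying (B1)–(B3), the following hold.*

*(i) $(\widehat\tau-\tau_n)/s_n\to N(0,1)$ in distribution, and $\widehat\tau-\tau=o_P(n^{-1/4})$.*

*(ii) For every $t>0$,*
$$\liminf_n\mathbb P(|\widehat\tau-\tau_n|\le t\widehat s)\ge\mathbb P(\chi_1^2\le t^2),\qquad \liminf_n\mathbb P(|\widehat\tau-\tau|\le t\widehat s)\ge\mathbb P(\chi^2_2\le t^2).$$

*(iii) Suppose also that $X$ is bounded. Let $\widehat\mu_i$ be the mean outcome of the $k$ units of arm $A_i$ nearest to $X_i$, with ties broken by index. If $k\to\infty$ and $k/n\to0$, then $n^{-2}\sum_iw_i^2(Y_i-\widehat\mu_i)^2/s_n^2\to1$ in probability.*

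Thus $\widehat\tau\pm1.96\,\widehat s$ has asymptotic coverage at least 95% for $\tau_n$, and $\widehat\tau\pm2.45\,\widehat s$ does so for $\tau$. The larger critical value allows for dependence between $ns_n^2$ and $\sqrt n(\tau_n-\tau)$, which we have not excluded. Part (iii) gives asymptotically exact intervals for $\tau_n$. By Theorem 3.4(ii), neither $o_P(\sqrt n)$ nor $o_P(n^{-1/4})$ can be replaced by a smaller order valid for all $F$ when $p\ge2$.

## 4 Extensions

### 4.1 Other measures of distributional imbalance

Replacing $\|x-y\|$ by $\psi(\|x-y\|)$ in the double sum in (1) gives other balancing criteria. Examples are the energy distances with $\psi(r)=r^\alpha$, $0<\alpha<2$, and the Gaussian maximum mean discrepancy, with $\psi(r)=1-e^{-r^2/h^2}$ for a fixed $h$. We consider their unpenalized minimizers.

**Proposition 4.1.** *(i) Theorem 3.2 holds unchanged for $\psi(r)=r^\alpha$ with $0<\alpha\le1$.*

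*(ii) Suppose $\psi$ is continuously differentiable on $[0,\infty)$ and positive on $(0,\infty)$, with $\psi(0)=\psi'(0)=0$ and $\psi'(1)>0$. For all large $n$ there is a three-point law on $[0,1]$ for which, with $\pi\equiv1/2$, we have $\mathbb P(W_1=n)\ge0.03$.*

Part (ii) covers $1<\alpha<2$ and the Gaussian kernel. For these criteria, one unit can carry a whole arm. HM's choice $\alpha=1$ is therefore the largest exponent in the energy family for which Theorem 3.2 holds.

### 4.2 Multi-category treatments

HM's multi-category weights solve a separate problem in each arm, and the proof of Theorem 3.2 uses only the indicators of membership in one arm. The theorem therefore applies to any arm whose assignment probabilities are at least $\eta$.

## 5 Discussion

Under strict overlap, energy balancing regularizes itself in every dimension, but it guarantees an effective sample size of only order $\sqrt n$. Under (B1)–(B3), valid intervals can be built from the realized weights whatever the rate turns out to be. An analyst who wants root-$n$ precision for all covariate distributions must modify the criterion, for example by a penalty or a cap.

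The laws in Theorem 3.4 have structure at many widely separated scales, and the constant $c$ is small. They settle what can be guaranteed, and they are compatible with the stability HM observed on real data. Theorems 3.5 and 3.6 are pointwise in the distribution and use a fixed metric. None of our results covers HM's three-way weights, which couple the arms. We also leave open whether the normal critical value suffices for the population ATE under (B1)–(B3) alone.

## Appendix A: Technical Proofs

We treat arm $a=1$ and drop the subscript. The other arm is symmetric.

The kernel $K(x,y)=\|x\|+\|y\|-\|x-y\|$ is positive semidefinite by (1). Write $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$ for a map $\Phi$ into a Hilbert space. Then $\Phi(0)=0$, $\|\Phi(x)-\Phi(y)\|^2=2\|x-y\|$ and $\mathcal E(\nu)=\|\sum_x\nu(x)\Phi(x)\|^2$.

A *potential* of a zero-mass measure $\nu$ is any function $u(x)=c-\sum_y\|x-y\|\nu(y)$ with $c\in\mathbb R$. It satisfies
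$$u(x)=u(0)+\Big\langle\Phi(x),\sum_y\nu(y)\Phi(y)\Big\rangle,\quad \mathcal E(\nu)=\sum_xu(x)\nu(x),\quad |u(x)-u(y)|^2\le2\|x-y\|\,\mathcal E(\nu). \tag{4}$$
Suppose $\beta$ has positive mass. By the Karush–Kuhn–Tucker conditions, a feasible $\omega$ equals $\Pi_T\beta$ if and only if $\omega-\beta$ has a potential with
$$u\ge0\ \text{ on }T,\qquad u=0\ \text{ on }\operatorname{supp}\omega. \tag{5}$$
We always use this potential for a minimizer, and we write $u_-=\max(-u,0)$.

### A.1 Lemma 3.1

We need two auxiliary lemmas. The first is the weighted positivity inequality.

**Lemma A.1.** *Let $\nu$ have mass zero, and let $u$ be a potential of $\nu$ with $u(z)=0$. For $\rho\ge0$ put*
$$Q_\rho=\sum_{x\ne z}\frac{u(x)\nu(x)}{\|x-z\|+\rho}.$$
*Then $\nu(z)^2\le2Q_0$, and $u(x)^2\le8\rho^2Q_\rho$ whenever $\|x-z\|=\rho>0$.*

*Proof.* Translate so that $z=0$. For $x,y\ne0$ define
$$s=\|x\|+\|y\|,\qquad h=\|x\|\|y\|+\langle x,y\rangle,\qquad M=sK .$$
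We have $\|x-y\|^2=s^2-2h$ and $0\le2h/s^2\le1$. On $[0,1]$ we can expand $1-\sqrt{1-q}=\sum_{k\ge1}a_kq^k$, with $a_k>0$ and $a_1=1/2$. Therefore
$$M=h+\sum_{k\ge2}a_k(2h)^ks^{2-2k}.$$
Both $h$ and $1/s=\int_0^\infty e^{-t\|x\|}e^{-t\|y\|}dt$ are positive semidefinite kernels. By the Schur product theorem, so are $M-h$ and $M$.

Let $\lambda(x)=\nu(x)/(\|x\|+\rho)$ for $x\ne0$, and write $M[\lambda]=\sum_{x,y\neq0}M(x,y)\lambda(x)\lambda(y)$. Use the same notation for other kernels. By (4),
$$u(x)=\sum_{y\ne0}K(x,y)(\|y\|+\rho)\lambda(y).$$
Symmetrizing the double sum for $Q_\rho$ gives $Q_\rho=\frac12M[\lambda]+\rho K[\lambda]\ge\frac12M[\lambda]$.

For $\rho=0$ we obtain
$$2Q_0\ge h[\lambda]\ge\Big(\sum_{x\ne0}\|x\|\lambda(x)\Big)^2=\nu(0)^2.$$
If $\|x\|=\rho>0$, then $u(x)=\sum_{y\ne 0}M(x,y)\lambda(y)$. By Cauchy–Schwarz, $u(x)^2\le M(x,x)M[\lambda]\le4\rho^2\cdot2Q_\rho$. ∎

The second lemma bounds the influence of one point on any weight.

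**Lemma A.2.** *Let $\beta$ be a finitely supported signed measure with nonnegative total mass. For all $x\in\mathbb R^p$, $z\in T$ and $t\ge0$,*
$$|\Pi_T(\beta+t\delta_x)(z)-(\Pi_T\beta)(z)|\le2t .$$

*Proof.* For nonempty $I\subseteq T$, let $P_I\beta$ minimize $\mathcal E(\omega-\beta)$ over *signed* measures on $I$ with the mass of $\beta$. The map $P_I$ is linear.

We claim that $|(P_I\delta_x)(z)|\le2$. This is clear if $x\in I$ or $z\notin I$. Otherwise, $\nu=P_I\delta_x-\delta_x$ has a potential $u$ that vanishes on $I$. By (4) and minimality,
$$-u(x)=\mathcal E(\nu)\le\mathcal E(\delta_z-\delta_x)=2\|x-z\|.$$
Lemma A.1 gives $\nu(z)^2\le-2u(x)/\|x-z\|\le4$, as claimed.

The function $t\mapsto\Pi_T(\beta+t\delta_x)(z)$ is continuous, because the minimizer is unique. By (5), at each $t>0$ it equals $P_I(\beta+t\delta_x)(z)$, where $I$ is the support of the minimizer. It is thus a continuous selection from finitely many affine functions with slopes in $[-2,2]$, and so it is 2-Lipschitz. ∎

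*Proof of Lemma 3.1.* We prove a localized form that is needed later. Let $\omega=\Pi_T\beta$ have potential $u$, and define
$$R(B)=\sum_{x\in B\setminus T}\beta(x)t_x,\qquad U=\sum_x\beta(x)u(x)_- .$$
We show that, for every $z$ and every $\delta\in(0,\infty]$,
$$\nu(z)_+^2\le8R(\{x:\|x-z\|\le\delta\})+2U/\delta. \tag{6}$$
Lemma 3.1 is the case $\delta=\infty$.

Take any $z\in\operatorname{supp}\omega$. For $x\notin T$ let $s_x=u(x)_-/\|x-z\|$, and put $S=\sum_{x\notin T}\beta(x)s_x$. By (5),
$$Q_\rho=-\sum_{x\ne z}\frac{\beta(x)u(x)}{\|x-z\|+\rho}\le S\qquad\text{for all }\rho\ge0.$$
Lemma A.1 therefore gives
$$\nu(z)^2\le2S,\qquad s_x^2\le8S. \tag{7}$$

Now suppose $m=\nu(z)>0$, which implies $z\in\operatorname{supp}\omega$. Put $\Lambda=\sqrt{2S}\ge m$. We claim that
$$s_x\le4\Lambda t_x/m\qquad\text{for every }x\notin T. \tag{8}$$
If $t_x\ge m/2$, this follows from $s_x\le2\Lambda$.

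Suppose instead that $t_x<m/2$. We may assume $d=-u(x)>0$. Let $\omega^x=\Pi_{T\cup\{x\}}\beta$ have potential $u^x$. Fixing the weight of $x$ at its optimal value shows that $\omega^x-t_x\delta_x=\Pi_T(\beta-t_x\delta_x)$. By Lemma A.2,
$$|\omega^x(y)-\omega(y)|\le2t_x\qquad(y\in T). \tag{9}$$
This holds for any $x\notin T$. In the present case it gives $\omega^x(z)>0$, and hence $u^x(z)=0$.

The measure $\Delta=\omega^x-\omega$ has potential $u^x-u$. By (4) and (5),
$$\mathcal E(\Delta)=-\sum_yu^x(y)\omega(y)-\sum_yu(y)\omega^x(y)\le d\,t_x .$$
The function $u^x-u$ vanishes at $z$ and is at least $d$ at $x$. So (4) gives $d^2\le2\|x-z\|\,d\,t_x$, that is, $s_x\le2t_x$. This proves (8).

Apply (8) to the points within distance $\delta$ of $z$, and use $s_x\le u(x)_-/\delta$ for the rest. We get
$$\frac{\Lambda^2}2=S\le\frac{4\Lambda}m\,R(\{x:\|x-z\|\le\delta\})+\frac U\delta .$$
Multiplying by $2m/\Lambda$ and using $m\le\Lambda$ yields (6). ∎

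### A.2 Theorem 3.2

For a site $x$, let $\pi(x)$ be the smallest treatment probability among its $N=\beta(x)$ units. Put $q_x=\mathbb P(x\notin T)\le(1-\pi(x))^N$. Since $1-(1-\pi)^N\ge N\pi(1-\pi)^{N-1}$,
$$\frac{\beta(x)q_x}{1-q_x}\le\frac1{\pi(x)}.$$

The set $T\setminus\{x\}$ is independent of the event $\{x\in T\}$. The number $(\Pi_{T\cup\{x\}}\beta)(x)$ depends only on $T\setminus\{x\}$. It equals $t_x$ when $x\notin T$, and it equals $\omega(x)$ when $x\in T$. Hence, for any set $B$ and any nonnegative function $\Psi$ of sets with $\Psi(\emptyset)=0$,
$$\mathbb E[R(B)\Psi(T)]\le\mathbb E\sum_{x\in B\cap T}\frac{\omega(x)}{\pi(x)}\,\Psi(T\setminus\{x\}). \tag{10}$$
Take $B=\mathbb R^p$ and $\Psi=\mathbf 1\{T\ne\emptyset\}$. Since $\omega$ has mass $n$, Lemma 3.1 gives
$$\mathbb E\big[\max_z\nu(z)_+^2;\ T\neq\emptyset\big]\le8n/\eta.$$

It remains to account for ties. Let $\beta_1(z)$ be the number of treated units at $z$. Then
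$$W\le\max_{z\in T}\frac{\beta(z)}{\beta_1(z)}+\max_z\nu(z)_+. \tag{11}$$
For $V\sim\mathrm{Bin}(N,\pi)$, the binomial theorem gives
$$\mathbb E\frac1{(V+1)\cdots(V+r)}\le\frac1{(N+1)\cdots(N+r)\,\pi^r}. \tag{12}$$
Now $\beta_1(z)$ stochastically dominates $\mathrm{Bin}(\beta(z),\eta)$, and $k^{-2}\le2/(k+1)$ for $k\ge1$. So the first maximum in (11) has second moment at most
$$\sum_z\beta(z)^2\,\mathbb E\frac2{\beta_1(z)+1}\le\frac{2n}\eta.$$
Minkowski's inequality gives $\mathbb EW^2\le(\sqrt2+\sqrt8)^2n/\eta=18n/\eta$. The second assertion follows from (3). ∎

### A.3 Corollary 3.3

The first term in (2) is orthogonal to the other two. By Theorem 3.2, its second moment is at most $2\bar\sigma^2(18/\eta)^{1/2}n^{3/2}$. The third term is controlled by $\operatorname{Var}\mu_a(X)\le2\|\mu_a\|_{\mathcal H}^2\mathbb E\|X\|$. It remains to show that $\mathbb E[\mathcal E(\nu);T\ne\emptyset]\le C_\eta n\,\mathbb E\|X\|$.

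Condition on the covariates and write $\pi_j=\pi(X_j)$. Put
$$v_j=\Phi(X_j)-\frac1n\sum_i\Phi(X_i),\qquad Z=\sum_j\frac{A_j}{\pi_j}.$$
Then $\sum_jv_j=0$ and $\sum_j\|v_j\|^2\le2\sum_j\|X_j\|$. The weights $nA_j/(Z\pi_j)$ are feasible, so on $\{Z\ge n/2\}$,
$$\mathcal E(\nu)\le4\Big\|\sum_j(A_j/\pi_j-1)v_j\Big\|^2.$$
In all cases with $T\ne\emptyset$, we have $\mathcal E(\nu)\le n^2\sum_j\|v_j\|^2$.

Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$, Chernoff's method gives $\mathbb P(Z<n/2)\le e^{-\eta n/8}$. The conditional expectation of $\mathcal E(\nu)\mathbf 1\{T\neq\emptyset\}$ is therefore at most
$$2\big(4/\eta+n^2e^{-\eta n/8}\big)\sum_j\|X_j\| .$$
The factor in parentheses is bounded in $n$. ∎

### A.4 Theorem 3.4

It suffices to take $p=2$. We build finitely supported laws by repeatedly splitting atoms.

**Step 1: splitting an atom.** Fix $n$ and an allocation of the units to atoms and arms, with at least one treated unit. Define the *state* of an atom $z$ to be $(m,g)$, where
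$$m=\nu(z),\qquad g=\sum_{y\ne z}\nu(y)\frac{y-z}{\|y-z\|}.$$
Replace $z$ by atoms $z+\epsilon c$, where $c$ ranges over a finite set $C$, and allocate $N_c$ of its units to $z+\epsilon c$. Let $\nu_c$ be the signed mass at $z+\epsilon c$, and let $\bar\nu$ be the measure obtained by merging these atoms back into $z$. The feasible weights form a simplex that does not depend on $\epsilon$. Uniformly on it, the energy is
$$\mathcal E(\bar\nu)+\epsilon\Big\{-\sum_{c,c'}\|c-c'\|\nu_c\nu_{c'}+2\sum_c\nu_c\langle g(\bar\nu),c\rangle\Big\}+O(\epsilon^2). \tag{13}$$

As $\epsilon\to0$, every limit point of the minimizers minimizes the first term, and among such minimizers it minimizes the braces. Consequently:

- the states of the other atoms tend to their old values;
- $(\nu_c)$ tends to the unique minimizer of the braces subject to $\sum_c\nu_c=m$ and $\nu_c\ge-N_c$, with equality at atoms containing no treated unit;
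- the state of $z+\epsilon c$ tends to $\big(\nu_c,\ g+\sum_{c'\ne c}\nu_{c'}(c'-c)/\|c'-c\|\big)$.

Call these limits *ideal*. They depend continuously on the old states, and there are finitely many allocations. So for any finite sequence of splits, we can choose the scales successively, and arbitrarily small, so that all final masses are within $1/2$ of their ideal values for every allocation.

We use two kinds of split.

*A satellite.* Let $C=\{0,e\}$ with $\|e\|=1$. Call these atoms the core and the satellite, and suppose the core contains a treated unit. If the satellite contains none, then $\nu_e=-N_e$. Otherwise, minimizing $-2\nu_e(m-\nu_e)+2\nu_e\langle g,e\rangle$ gives
$$\nu_e=\tfrac12(m-\langle g,e\rangle), \tag{14}$$
provided this value is feasible. The new state of the core is $(m-\nu_e,\ g+\nu_ee)$.

*A horizontal row.* Let $C=\{(1,0),\dots,(k,0)\}$, with a treated unit in every atom, and write $g=(g^{(1)},g^{(2)})$. The ideal masses are $(m+g^{(1)})/2$ at the left end, $(m-g^{(1)})/2$ at the right end and zero in between, provided they are feasible. Indeed, all partial derivatives of the braces in (13) are equal at this point. Every new atom inherits $g^{(2)}$.

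**Step 2: the construction.** Start from a fixed law with $L$ atoms, and let $n\to\infty$. With probability tending to one, every atom contains a treated unit. Then $\nu=0$ and all states are $(0,0)$.

Split each atom as follows. Let $q$ be its probability, and put
$$N=nq,\qquad J=\lfloor N/12\rfloor,\qquad \sin\theta=\frac1{10\sqrt N},\qquad \varsigma_j=(-1)^{j+1}.$$

1. For $j=1,\dots,2J$, split a satellite off the current core in direction $e_j=(\cos\theta,\varsigma_j\sin\theta)$. Give it probability $4/n$ for odd $j$ and $2/n$ for even $j$.
2. Split the remaining core, which has probability at least $q/2$, into a horizontal row of $\lfloor\sqrt N\rfloor$ equally likely atoms.
3. Split from each row atom a satellite of probability $2/n$ in direction $(0,-1)$. Call this satellite a *probe* and its core a *reservoir*.

By Chernoff's bound, with probability tending to one the original atom has at most $2N$ units, and every reservoir has at least $\sqrt N/4$ units, including a treated one. We work on this event.

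**Step 3: the chain.** Let $N_j$ and $\nu_j$ be the count and ideal mass of satellite $j$. After $j$ splits, the core has state $m_j=-\sum_{i\le j}\nu_i$ and $g_j=\sum_{i\le j}\nu_ie_i$. The value (14) for satellite $j$ is therefore
$$m_{j-1}+r_j,\qquad r_j=\sin^2\theta\sum_{i<j:\ \varsigma_i\ne\varsigma_j}\nu_i .$$
The masses of the satellites and the core sum to zero, and each is at least minus its count. Any partial sum is thus at most $2N$ in absolute value, which gives $|r_j|\le1/50$.

By induction, $m_j\ge-1/50$ and (14) is feasible at every satellite containing a treated unit, because that satellite and the core each have count at least one. Hence
$$m_j=\begin{cases}-r_j&\text{if satellite $j$ contains a treated unit},\\ m_{j-1}+N_j&\text{otherwise.}\end{cases}$$
Let $m_j^0$ and $\nu_j^0=m^0_{j-1}-m^0_j$ solve this recursion with all $r_j=0$. Then $|m_j-m_j^0|\le1/50$ and $|\nu_j-\nu_j^0|\le1/25$.

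In the simplified recursion, each unit in a satellite without treated units passes its mass to the next satellite with a treated unit, or to the final core. The treated and control counts in any fixed number of satellites are asymptotically independent Poisson variables. Their means are 2 for odd satellites and 1 for even satellites. In the limit, therefore:

- an even satellite passes on expected mass $e^{-1}$, which reaches an odd satellite with probability $(1-e^{-2})/(1-e^{-3})$;
- an odd satellite passes on expected mass $2e^{-2}$, which reaches an even satellite with probability $(1-e^{-1})/(1-e^{-3})$.

The contributions of the $n$ units to $\sum_j\varsigma_j\nu_j^0$ are exchangeable and bounded by 2. The distance to the next treated satellite is tight, so the Poisson limit also shows that two contributions are asymptotically independent. Chebyshev's inequality gives
$$\frac1J\sum_{j\le2J}\varsigma_j\nu_j^0\ \xrightarrow{P}\ 2\,\frac{e^{-1}(1-e^{-2})-2e^{-2}(1-e^{-1})}{1-e^{-3}}>0.3 .$$
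Replacing $\nu_j^0$ by $\nu_j$ changes the left side by at most $0.08$. Also $\sum_j|\nu_j|\le4N$. So, with probability tending to one, the vertical component $G=\sin\theta\sum_j\varsigma_j\nu_j$ of $g_{2J}$ satisfies
$$\sqrt N/600\le G\le2\sqrt N/5. \tag{15}$$

**Step 4: the probes.** The horizontal component of $g_{2J}$ is $-m_{2J}\cos\theta$. The two ends of the row thus receive $m_{2J}(1\pm\cos\theta)/2\ge-1/50$, which is feasible. Every interior row atom has $m=0$ and vertical component $G$.

By (14), an interior probe containing a treated unit has ideal mass $G/2$. This is feasible, because its reservoir has at least $\sqrt N/4$ units. By the Poisson limit and Chebyshev's inequality, the fraction of probes with exactly one treated unit tends to $e^{-1}>1/3$. By (15), each such unit in an interior probe has ideal weight at least $1+\sqrt N/1200$.

Choose the scales as in Step 1. There is then an $r'>0$ such that moving each unit by at most $r'$ changes the total weight of the units from any atom by at most $1/2$. This follows from compactness of the simplex and uniqueness of the optimal atom totals.

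So, even after such a perturbation, an original atom yields at least $\sqrt N/3$ treated probe units of weight at least $\sqrt N/1200$. We now sum over the $L$ original atoms, whose values of $N$ add to $n$. With probability tending to one,
$$\sum_{i\text{ treated, from a probe}}w_i\ge\frac n{3600},\qquad \sum_{i:A_i=1}w_i^2\ge\frac{c_0\,n^{3/2}}{\sqrt L}, \tag{16}$$
where $c_0=1/(3\cdot1200^2)$. The probes have total probability at most $2\sqrt{L/n}$. Taking $L=1$ and using (3) proves part (i).

**Step 5: a single law.** Let $X^{(1)}$ be the center of the unit square, and put $\rho_1=1/4$. Suppose $X^{(k)}$ has been defined and takes $L_k$ values. Choose $n_k$, larger than the previous sample sizes, such that (16) has probability at least $1-1/k$ and
$$2\sqrt{L_k/n_k}\le2^{-k}/7200,\qquad b_{n_k}\sqrt{L_k}\le1/k .$$
Apply the construction to obtain $X^{(k+1)}$ with $\|X^{(k+1)}-X^{(k)}\|\le\rho_k$, together with a tolerance $r'$. Choose $\rho_{k+1}\le\min(\rho_k,r')/2$ so small that the atoms of $X^{(k+1)}$ are more than $6\rho_{k+1}$ apart.

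Let $F$ be the law of $X=\lim_kX^{(k)}$. Since $\|X-X^{(k+1)}\|\le2\rho_{k+1}\le r'$, the bounds (16) hold with probability at least $1-1/k$ for samples of size $n_k$ from $F$.

The second bound in (16), with (3), gives the claim about $W_1$. For the normal outcomes, $\widehat\tau$ is conditionally centered normal with variance at least $c_0(n_kL_k)^{-1/2}$. This gives the claim about the rate.

Finally, let $B$ be the union over $k$ of the open balls of radius $3\rho_{k+1}$ around the probes of $X^{(k+1)}$. The point $X$ lies in such a ball exactly when $X^{(k+1)}$ is its center. For the outcomes $Y(1)=\mathbf 1_B(X)$ and $Y(0)=0$, we therefore have $\tau=F(B)\le1/7200$. The first bound in (16) gives $\widehat\tau\ge1/3600$. ∎

### A.5 Theorem 3.5

The probability that $T$ is empty tends to zero. Put $\xi_j=A_j/\pi(X_j)-1$, so that $\mathbb E[\xi_j\mid X_j]=0$ and $\mathbb E[\xi_j^2\mid X_j]\le1/\pi(X_j)$. For a set $B$, write $D(B)=\max_{z\in B}\nu(z)_+$. We use (10) conditionally on the covariates.

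**Step 1: $\mathcal E(\nu)=o_P(n)$.** Fix $\epsilon>0$. By (B1) and dominated convergence, there is a map $c(\cdot)$ with finitely many values $c_1,\dots,c_L\in\operatorname{supp}F$ such that $\mathbb E[\|X-c(X)\|/\pi(X)]\le\epsilon$. Let $Z_l=\sum_j\xi_j\mathbf 1\{c(X_j)=c_l\}$. Let $G_l$ be the empirical distribution of the treated units within distance $\epsilon/L$ of $c_l$. The measure
$$\omega^*=\sum_j\frac{A_j}{\pi(X_j)}\delta_{X_j}-\sum_lZ_lG_l$$
has mass $n$. It is nonnegative with probability tending to one, because $Z_l=O_P(\sqrt n)$ and each $G_l$ averages over order $n$ units. Moreover,
$$\mathcal E(\omega^*-\beta)^{1/2}\le\Big\|\sum_j\xi_j\{\Phi(X_j)-\Phi(c(X_j))\}\Big\|+\sqrt{2\epsilon/L}\,\sum_l|Z_l| .$$
The right side has mean at most $\sqrt{2\epsilon n}\,\{1+(\mathbb E[1/\pi(X)])^{1/2}\}$. As $\epsilon$ is arbitrary, the claim follows.

By (1) and Cauchy–Schwarz, every smooth compactly supported function belongs to $\mathcal H$. Hence
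$$\omega/n\to F\quad\text{weakly, in probability.} \tag{17}$$

**Step 2: $U=o_P(n)$.** By (17), $\operatorname{supp}\omega$ contains a point of norm $O_P(1)$. Since $u$ vanishes there, (4) gives $u(0)=o_P(\sqrt n)$. Thus, for any $\epsilon>0$, with probability tending to one $u$ belongs to
$$\mathcal F=\{x\mapsto b+\langle v,\Phi(x)\rangle:\ |b|\le\epsilon\sqrt n,\ \|v\|\le\epsilon\sqrt n\}.$$
Since $u_-=0$ on $T$, we have $U=-\sum_j\xi_ju(X_j)_-$.

We use the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). It states that applying 1-Lipschitz maps that vanish at zero to the coordinates at most doubles an expected absolute Rademacher supremum. With independent signs $e_j$, symmetrization and contraction give
$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_j\xi_jf(X_j)_-\Big|\le4\,\mathbb E\sup_{f\in\mathcal F}\Big|\sum_je_j\xi_jf(X_j)\Big|\le4\epsilon n\Big\{\Big(\mathbb E\frac1{\pi(X)}\Big)^{1/2}+\Big(\mathbb E\frac{2\|X\|}{\pi(X)}\Big)^{1/2}\Big\}.$$
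This proves the claim.

**Step 3: atoms.** Let $z$ be an atom of $F$. We show that $\nu(z)=o_P(n)$. With probability tending to one, $z\in T$. On that event, put
$$\tilde\omega=\Pi_T(\beta+3n\delta_z),\qquad\tilde\nu=\tilde\omega-\beta-3n\delta_z.$$
Start from $\Pi_T(3n\delta_z)=3n\delta_z$ and add the $n$ units one at a time. Lemma A.2 gives $\tilde\omega(z)\ge n>0$. Also $\mathcal E(\tilde\nu)\le\mathcal E(\nu)$, because $\omega+3n\delta_z$ is feasible.

Apply (7) to this problem, and let $N_\delta=\beta(\{x:0<\|x-z\|\le\delta\})$. Bounding $s_x$ by (7) near $z$ and by (4) elsewhere gives
$$S\le\sqrt{8S}\,N_\delta+n\sqrt{2\mathcal E(\nu)/\delta},\qquad\text{so}\qquad S\le8N_\delta^2+2n\sqrt{2\mathcal E(\nu)/\delta}.$$
Letting $n\to\infty$ and then $\delta\to0$, we find $\tilde\nu(z)^2\le2S=o_P(n^2)$. With probability tending to one, $\beta+\tilde\nu$ is therefore nonnegative and satisfies (5). Then $\nu=\tilde\nu$, and the claim follows.

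Let $F_c$ be the nonatomic part of $F$, and put $\mathcal L=\{x:\beta(x)\le n^{1/4}\}$. Each atom of $F$ lies outside $\mathcal L$ with probability tending to one. Combining this with (17) and the claim, applied to arbitrarily large finite sets of atoms, we obtain
$$\omega(B\cap\mathcal L)/n\le F_c(B)+o_P(1)\qquad\text{for every compact }B. \tag{18}$$

**Step 4: the tail.** Let $O_r=\{x:\|x\|\ge r\}$ and $\kappa_r=\mathbb E[\mathbf 1\{\|X\|>r-1\}/\pi_*(X)]$. By (B1), $\kappa_r\to0$ as $r\to\infty$. Let $\varphi$ be a smooth even probability density supported in the open ball of radius $1/2$. Put
$$H(y)=\max\{1/\pi(x):\ x\in T\cap O_r,\ \|x-y\|<1/2\},$$
with $\max\emptyset=0$. Then $\varphi*H\ge1/\pi$ on $T\cap O_r$. For every $x$, we also have $(\varphi*H)(x)\le1/\pi_*(x)$, and $(\varphi*H)(x)=0$ unless $\|x\|>r-1$. Writing $\omega=\beta+\nu$, we get
$$\sum_{x\in T\cap O_r}\frac{\omega(x)}{\pi(x)}\le\sum_j\frac{\mathbf 1\{\|X_j\|>r-1\}}{\pi_*(X_j)}+\|H\|_{L^2}\|\varphi*\nu\|_{L^2}.$$
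By (1) and Plancherel's theorem, $\|\varphi*\nu\|_{L^2}^2\le C\mathcal E(\nu)$. Further,
$$\|H\|_{L^2}^2\le C\sum_j\frac{A_j\mathbf 1\{X_j\in O_r\}}{\pi(X_j)^2},$$
and the right side has mean at most $Cn\kappa_r$. Here $C$ depends only on $p$.

Apply (10) with $\Psi(T)=\mathbf 1\{T\neq\emptyset,\ \mathcal E(\Pi_T\beta-\beta)\le n\}$. Removing a site cannot lower the minimal energy, so $\Psi(T\setminus\{x\})\le\Psi(T)$. Hence
$$\mathbb E[R(O_r)\Psi(T)]\le n(\kappa_r+C\sqrt{\kappa_r}).$$
Now use (6) with $\delta=1$, Steps 1 and 2, and Markov's inequality. For every $\epsilon>0$,
$$\limsup_n\mathbb P\{D(O_{r+1})>\epsilon\sqrt n\}\le16\epsilon^{-2}(\kappa_r+C\sqrt{\kappa_r}). \tag{19}$$

**Step 5: bounded sets.** Fix $r$. On $\operatorname{supp}F\cap\{\|x\|\le r+2\}$, the function $\pi$ is bounded below by some $\eta>0$. Otherwise $\pi_*$ would vanish on a ball of positive probability, contradicting (B1). By a union bound, with probability tending to one every site in this set with $\beta(x)>n^{1/4}$ belongs to $T$.

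Define
$$P(B,\epsilon)=\limsup_n\mathbb P\{D(B)>\epsilon\sqrt n\}.$$
Let $B$ be compact, with closed $\delta$-neighborhood $B^\delta\subseteq\{\|x\|\le r+2\}$. By (6) and Step 2, outside an event of vanishing probability,
$$D(B)>\epsilon\sqrt n\quad\text{implies}\quad R(B^\delta\cap\mathcal L)\ge\epsilon^2n/16.$$

Apply (10) with $\Psi(T)=\mathbf 1\{D(B)>\epsilon\sqrt n\}$. Suppose a site $x\in T\cap B^\delta\cap\mathcal L$ is deleted from $T$. By (9), the new value of $D(B)$ is at most
$$D(B)+2\omega(x)\le3D(B^\delta)+2n^{1/4}.$$
It follows that
$$\mathbb P\{D(B)>\epsilon\sqrt n\}\le o(1)+\frac{16}{\eta\epsilon^2}\,\mathbb E\Big[\frac{\omega(B^\delta\cap\mathcal L)}n\,\mathbf 1\{D(B^\delta)>\epsilon\sqrt n/4\}\Big].$$
Since $\omega/n$ is a probability measure, (18) yields
$$P(B,\epsilon)\le\frac{16}{\eta\epsilon^2}\,F_c(B^\delta)\,P(B^\delta,\epsilon/4).$$

Apply this inequality twice and let $\delta\to0$. For every compact $B\subseteq\{\|x\|\le r+1\}$ we get
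$$P(B,\epsilon)\le C_{\eta,\epsilon}\,F_c(B)^2.$$
Cover the ball $\{\|x\|\le r+1\}$ by its intersections $B_l$ with the closed cubes of a grid. Since $F_c$ has no atoms,
$$\sum_lF_c(B_l)^2\le2^p\max_lF_c(B_l)\to0$$
as the mesh tends to zero. A union bound gives $P(\{\|x\|\le r+1\},\epsilon)=0$. Letting $r\to\infty$ in (19), we conclude that $\max_z\nu(z)_+=o_P(\sqrt n)$.

**Step 6: ties.** Condition on the covariates and on $A_i=1$. With $N=\beta(X_i)$ and $\pi=\pi(X_i)$, the count $\beta_1(X_i)$ is distributed as $1+\mathrm{Bin}(N-1,\pi)$. By (12) with $r=3$, the ratio $N/\beta_1(X_i)$ has third moment at most $6/\pi^3$. Put $y_n=\epsilon\sqrt n\,\pi(X)$. A union bound gives
$$\mathbb P\Big\{\max_{z\in T}\frac{\beta(z)}{\beta_1(z)}>\epsilon\sqrt n\Big\}\le n\,\mathbb E\big[\pi(X)\min(1,6y_n^{-3})\big]=\frac1{\epsilon^2}\,\mathbb E\Big[\frac{\min(y_n^2,6/y_n)}{\pi(X)}\Big].$$
This tends to zero by dominated convergence. The theorem now follows from (11). ∎

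### A.6 Theorem 3.6

Let $W=\max(W_0,W_1)$, $V=n^2s_n^2$ and $v=\operatorname{Var}\{\mu_1(X)-\mu_0(X)\}$. The variance $v$ is finite by (B1) and (B2). By (B3), $V$ is comparable to $\sum_iw_i^2$, which is at least $n$. Theorem 3.5 gives
$$\sum_iw_i^4/V^2\le CW^2/n=o_P(1). \tag{20}$$

*(i)* Put $Z_1=V^{-1/2}\sum_i(2A_i-1)w_i\varepsilon_i$. By (20) and Lyapunov's theorem, the conditional law of $Z_1$ given all covariates and treatments tends to $N(0,1)$ in probability. The second term in (2) is $o_P(\sqrt n)$, by (B2) and Theorem 3.5. This proves asymptotic normality.

For the rate, (3) gives $s_n^2=O(W/n)=o_P(n^{-1/2})$, and $\tau_n-\tau=O_P(n^{-1/2})$. The same reasoning in a single arm shows that $\bar Y_a\to\mathbb E\mu_a(X)$ in probability.

*(ii)* Let $f_a=\mu_a-\mathbb E\mu_a(X)$ and $\Gamma=\sum_iw_i^2f_{A_i}(X_i)^2$. Conditional Chebyshev bounds and (20) give
$$\sum_iw_i^2\varepsilon_i^2=V\{1+o_P(1)\},\qquad\sum_iw_i^2f_{A_i}(X_i)\varepsilon_i=O_P(W\sqrt\Gamma)=o_P(V+\Gamma). \tag{21}$$
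Together with the consistency of $\bar Y_a$, this shows that $n^2\widehat s^{\,2}=(V+\Gamma)\{1+o_P(1)\}$. The first coverage statement follows from part (i).

For any continuous compactly supported $g$, completing the square and using (17) give
$$\Gamma\ge2\sum_i(2A_i-1)w_if_{A_i}(X_i)g(X_i)-\sum_ig(X_i)^2=n\int\{2(f_1-f_0)g-g^2\}\,dF+o_P(n).$$
Letting $g$ approach $f_1-f_0$ in $L^2(F)$ shows that $\Gamma\ge nv-o_P(n)$.

If $v=0$, then $\tau_n=\tau$ and the second statement follows from the first. Otherwise, put $Z_2=\sqrt{n/v}\,(\tau_n-\tau)$. This is a function of the covariates, so $(Z_1,Z_2)$ converges to a pair of independent standard normal variables. By (2) and Cauchy–Schwarz,
$$n|\widehat\tau-\tau|\le\sqrt{V+nv}\,\sqrt{Z_1^2+Z_2^2}+o_P(\sqrt n).$$
This gives the second coverage statement.

*(iii)* The support of $F$ is compact, and every ball centered in it has positive probability in each arm. Since $k/n\to0$, the largest distance $r_n$ from a unit to its $k$th nearest unit in the same arm tends to zero in probability. Given the covariates and treatments, $\widehat\mu_i-\mu_{A_i}(X_i)$ has second moment at most $C(k^{-1}+r_n)$, uniformly in $i$. By Markov's inequality,
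$$\sum_iw_i^2\{\widehat\mu_i-\mu_{A_i}(X_i)\}^2=o_P(V).$$
The first relation in (21) completes the proof. ∎

### A.7 Proposition 4.1

*(i)* For $0<\alpha\le1$, the metric space $(\mathbb R^p,\|x-y\|^\alpha)$ embeds isometrically in a Hilbert space (Schoenberg, 1937). The images of the $n$ units span a Euclidean space. Apply Theorem 3.2 there.

*(ii)* Put probabilities $1-2/n$, $1/n$ and $1/n$ at $0$, $\epsilon$ and $1$. Consider the event that $\epsilon$ holds exactly one unit, which is treated, that $1$ holds exactly one unit, which is a control, and that $0$ holds a treated unit. Its probability does not depend on $\epsilon$ and tends to $e^{-2}/4>0.03$.

On this event, let $t\in[0,n]$ be the weight at $\epsilon$. Then $\nu=(\delta_0-\delta_1)+(t-1)(\delta_\epsilon-\delta_0)$, and the objective is
$$2\psi(1)-2(t-1)\{\psi(\epsilon)+\psi(1)-\psi(1-\epsilon)\}+2(t-1)^2\psi(\epsilon).$$
Its unconstrained minimizer is
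$$t=\frac32+\frac{\psi(1)-\psi(1-\epsilon)}{2\psi(\epsilon)},$$
which tends to infinity as $\epsilon\to0$. For small enough $\epsilon$, the constrained minimizer is therefore $t=n$. ∎
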